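\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,xspace}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\DeclareMathOperator{\mad}{mad}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\LARGE\bf Brooks-Type Coloring of Sparse Graphs\\[2mm]
in Massively Parallel Computation}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give deterministic coloring algorithms for sparse graphs of arbitrary maximum degree in the low-space Massively Parallel Computation (\mpc) model, with $O(n^\delta)$ words per machine for any fixed $\delta\in(0,1)$. Fix an integer $d\ge3$. We color every graph of maximum average degree at most $d$ that contains no $K_{d+1}$, from arbitrary lists of $d$ colors. This takes $O(\log\log n)$ rounds with $O(n^{1+\delta})$ global memory, or $O(\log^2\log n)$ rounds with $O(n)$ global memory. In particular, graphs of constant arboricity $\alpha\ge2$ receive $2\alpha$ colors, the smallest number that suffices for this class. If the maximum average degree is below $d$ by a fixed margin, we achieve $O(\log\log n)$ rounds and $O(n)$ global memory together. The case $d=3$ contains the 3-coloring theorems of Latypov and Uitto [arXiv'21] for trees and of Grunau et al.\ [DISC'23] for forests.
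\end{abstract}

\section{Introduction}

Large graphs are often sparse even though some of their nodes have enormous degree. The number of colors that such a graph needs is governed by its density. Sequentially, a good coloring is found by peeling off low-degree nodes and coloring them in reverse order. The Massively Parallel Computation (\mpc) model \cite{KSV} asks how few rounds of communication can replace this process when the graph is spread over many small machines.

For trees, Latypov and Uitto \cite{LU} obtained 3 colors in $O(\log^2\log n)$ rounds, and Grunau et al.\ \cite{GLMPU} lowered the time to $O(\log\log n)$. Both algorithms depend on the absence of cycles. We show that sparsity alone gives such running times, up to and including the density at which greedy coloring stops working.

\subsection{The \mpc Model}

The input graph has $n$ nodes. Identifiers and colors fit in a word of $O(\log n)$ bits. Each machine has a \emph{local memory} of $O(n^\delta)$ words, for a constant $\delta\in(0,1)$. In a round, a machine computes arbitrarily on its data and then sends and receives $O(n^\delta)$ words. The \emph{global memory} is the total over all machines. Our graphs have $O(n)$ edges, so $O(n)$ global memory is optimal.

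Sorting and prefix sums take $O(1)$ deterministic rounds and linear memory \cite{Goo,GSZ}. Thus, in $O(1)$ rounds, we can aggregate values by key and let nodes fetch the records of other nodes, with memory linear in the data stored and fetched. This also handles nodes whose edges occupy several machines. We assume throughout that $n$ exceeds a sufficiently large constant.

\subsection{Related Works}

Ghaffari, Grunau and Jin \cite{GGJ} gave a randomized $O(\log\log n)$-round 4-coloring of trees. The 3-coloring algorithms of \cite{LU,GLMPU} are deterministic and use linear global memory. The bound of \cite{GLMPU} is optimal among component-stable algorithms, assuming the 1-vs-2 cycles conjecture.

For arboricity $\alpha$, Ghaffari and Grunau \cite{GG} use $O(\alpha\log\log n)$ colors and $\mathrm{poly}(\log\log n)$ rounds. Mitrovi\'c, Pan and Sheu \cite{MPS} use $(2+\varepsilon)(t+1)\alpha+1$ colors and $\log^{1/(t+2)}n\cdot\mathrm{poly}(\log\log n)$ rounds. They leave open whether $O(\alpha)$ colors are attainable in $\mathrm{poly}(\log\log n)$ rounds. Both coloring algorithms are randomized and, unlike ours, allow $\alpha$ to grow with $n$. For constant arboricity, maximal independent set (MIS) and maximal matching already have deterministic $O(\log\log n)$-round algorithms \cite{FGG}, so we concentrate on coloring.

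In the \local model, Barenboim and Elkin \cite{BE} obtain $\lfloor(2+\varepsilon)\alpha\rfloor+1$ colors by peeling. The problem we solve is that of Aboulker, Bonamy, Bousquet and Esperet \cite{ABBE}. For fixed $d\ge3$, they $d$-list-color $K_{d+1}$-free graphs of maximum average degree at most $d$ in $O(\log^3n)$ \local rounds.

\subsection{Preliminaries and Notations}

Let $G=(V,E)$ be a simple graph. Its \emph{maximum average degree} is
\[
\mad(G)=\max_{\emptyset\ne S\subseteq V}2|E(G[S])|/|S|.
\]
Logarithms are binary. A \emph{fractional orientation} gives every edge $uv$ two numbers $x(u,v),x(v,u)\ge0$ with sum $1$. Its \emph{load} is $\max_v\sum_u x(v,u)$.

In a digraph, the \emph{$r$-out-ball} of $v$ consists of the nodes that $v$ reaches along at most $r$ arcs. The \emph{$r$-in-ball} consists of the nodes that reach $v$ in this way. Knowing a ball includes knowing the outgoing arcs of its nodes. We use graph exponentiation \cite{LW} in a directed form, as in \cite{LU}.

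\begin{lemma}[Directed exponentiation]\label{lem:exp}
Let a digraph on $W$ have outdegree at most a constant $\kappa\ge2$, and let every node know its $r$-out-ball, where $\kappa^{2r}\le n^\delta$. Each of the following takes $O(1)$ rounds.
\begin{enumerate}
\item[(a)] Any chosen nodes learn their $2r$-out-balls, using $O(\kappa^{2r})$ words each.
\item[(b)] Every node whose $r$-in-ball has at most $n^\delta$ nodes learns it, using $O(\kappa^r|W|)$ words in total. The other nodes are called \emph{crowded}. There are at most $2\kappa^r|W|/n^\delta$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fetch the balls of the nodes in one's own ball. For (b), there are at most $2\kappa^r|W|$ pairs $(u,v)$ with $v$ in the out-ball of $u$. Sort them by $v$.
\end{proof}

\begin{remark}\label{rem:oneway}
Consider a synchronous process in which messages travel only along arcs and crowded nodes do nothing. If the current states have $O(1)$ words each, then (b) lets us simulate $r$ steps of the process in $O(1)$ rounds.
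\end{remark}

We use the following deterministic subroutines.

\begin{fact}\label{fact:sub}
Let a graph have at most $n$ nodes, $m$ edges and maximum degree $\Delta\le\mathrm{poly}(\log n)$.
\begin{enumerate}
\item[(a)] It can be $O(\Delta^2)$-colored in $O(\log^*n)$ rounds with $O(n+m)$ global memory, by running Linial's algorithm \cite{Lin}.
\item[(b)] An MIS can be found in $O(\log\log n)$ rounds with $O(m+n^{1+\delta})$ global memory \cite{CDP}, and in $O(\log^2\log n)$ rounds with $O(n+m)$ global memory \cite{FGG}.
\end{enumerate}
\end{fact}

\subsection{List Coloring and Gallai Trees}

In \emph{$d$-list-coloring}, every node $v$ has a list $L(v)$ of $d$ colors and must choose one that differs from the choices of its neighbors. A \emph{Gallai tree} is a connected graph whose blocks are cliques and odd cycles. Its connected induced subgraphs are again Gallai trees, and each of its 4-cycles lies in a block that is a clique.

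\begin{fact}[\cite{Bor,ERT}]\label{fact:ert}
Let every node of a connected graph have a list at least as large as its degree. If some list is strictly larger, or if the graph is not a Gallai tree, then the graph can be colored from the lists.
\end{fact}

\begin{fact}[\cite{Gal}]\label{fact:gallai}
For $d\ge3$, a Gallai tree other than $K_{d+1}$ with maximum degree at most $d$ has average degree at most $d-1+2/d\le d-1/3$.
\end{fact}

\section{Our Contributions and Roadmap}

We prove the following statement.

\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Coloring.} Fix $d\ge3$. In the low-space \mpc model, $K_{d+1}$-free graphs with $\mad(G)\le d$ can be $d$-list-colored deterministically
\begin{itemize}
\item in $O(\log\log n)$ rounds with $O(n^{1+\delta})$ global memory, and
\item in $O(\log^2\log n)$ rounds with $O(n)$ global memory.
\end{itemize}
If $\mad(G)\le d-\varepsilon$ for a fixed $\varepsilon>0$, then $O(\log\log n)$ rounds and $O(n)$ global memory suffice. (Theorems \ref{thm:main} and \ref{thm:margin})
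\end{minipage}}

A graph of arboricity $\alpha$ has $\mad(G)<2\alpha$ and hence contains no $K_{2\alpha+1}$. So for constant $\alpha\ge2$, the first two b's bounds give $2\alpha$ colors. This cannot be improved, because $K_{2\alpha}$ has arboricity $\alpha$. For $d=3$, the second bound extends the theorem of \cite{LU} from trees to all $K_4$-free graphs with $\mad(G)\le3$. The last bound contains the coloring theorem of \cite{GLMPU}, since forests have $\mad(G)<2$. Without the margin $\varepsilon$, we do not know how to obtain $O(\log\log n)$ rounds and linear memory at once.

Section \ref{sec:orient} computes a fractional orientation, which determines whom a node informs when it is peeled. Section \ref{sec:margin} deduces the simple case with a margin. Section \ref{sec:general} proves the main result. There the peeling may reach a $d$-regular subgraph of large girth, in which no small set of nodes can be safely removed. We restart it by permanently coloring a few pairs of nodes. The work lies in showing that these pairs, placed over many steps, never obstruct the remaining graph.

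Several ingredients come from earlier work.
\begin{itemize}
\item Splitting edges by exponential prices is a form of proportional allocation \cite{AZM}.
\item Counting directed walks to control the size of views is taken from \cite{GG}.
\item Enlarging the radius as the graph shrinks follows \cite{GGJ,LU}.
\item Giving one color to two neighbors of a node goes back to Lov\'asz's proof of Brooks' theorem \cite{Lov}. Sampling such pairs, and using the expansion of balls that are Gallai trees, is the approach of \cite{GHKM} to $\Delta$-coloring.
\item Peeling balls that are not Gallai trees is due to \cite{ABBE}. We adapt the term \emph{pocket} from \cite{Pos}.
\item Trying all sequences of short seeds is the derandomization method of \cite{CDP}.
\end{itemize}

\section{Orientation Algorithm}\label{sec:orient}

\begin{theorem}\label{thm:orient}
Fix $\mu\ge1$ and $\zeta>0$. If $\mad(G)\le2\mu$, a fractional orientation of load at most $\mu+\zeta$ can be computed deterministically in $O(\log\log n)$ rounds with $O(n)$ global memory.
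\end{theorem}

The proof occupies this section. Nodes raise prices in order to pass load to their neighbors, and prices cross edges with a delay. The delays keep the views small. An edge that suffers from its delay has the delay halved, which can happen only rarely.

\subsection{Prices}

Let $M\ge100$ be a large integer constant. Put
\[
\xi=1/M,\qquad K=(1+4\xi)\mu,\qquad \sigma(z)=1/(1+e^{-\xi z}).
\]
Then $\sigma$ is increasing, $\sigma(z)+\sigma(-z)=1$ and $\sigma(z-1)\ge e^{-\xi}\sigma(z)$. Integrating the density bound over the level sets of any $\varphi\ge0$ gives
\begin{equation}\label{eq:min}
\sum_{uv\in E}\min\{\varphi(u),\varphi(v)\}\le\mu\sum_v\varphi(v).
\end{equation}
The following prices appear only in the analysis.

\begin{lemma}\label{lem:ref}
There are integers $p^*(v)\ge0$ such that $\sum_{u\in N(v)}\sigma(p^*(u)-p^*(v))\le K$ for every $v$, and $\sum_v e^{\xi^2p^*(v)}=O(n)$.
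\end{lemma}

\begin{proof}
Call the first sum the load of $v$. Start from zero prices. While some node has load above $K$, raise its price by one. Throughout, each node of positive price has load at least $e^{-\xi}K\ge(1+2\xi)\mu$.

For the current prices, let $\varphi(v)=e^{\xi^2p^*(v)}$ and $\Phi=\sum_v\varphi(v)$. Sum the loads with weights $\varphi$. An edge with price difference $z\ge0$ contributes the smaller weight of its ends times
\[
1+\sigma(-z)(e^{\xi^2z}-1)\le1+\xi\,\sigma(-z)(e^{\xi z}-1)\le1+\xi .
\]
By \eqref{eq:min}, $(1+2\xi)(\Phi-n)\le(1+\xi)\Phi$. So $\Phi=O(n)$ at all times, and the process stops.
\end{proof}

\subsection{Iterations}

Choose an integer $c_0\ge4/\xi$ such that $\sigma(c_0/2)\ge1-\xi$, and $\xi e^{-\xi c}/2\ge8K2^{-c/2}$ for all $c\ge c_0$. Put $\theta=\xi/(8c_0)$, and let $\Lambda\ge c_0$ be a large integer constant. Every node has a price $p(v)$, initially $p^0=\Lambda2^M$. Every edge has a length $c(e)$, initially $\lceil\log 2n\rceil+c_0$. Write $V_\ell=\{v:p(v)\ge\Lambda2^\ell\}$.

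For $j=1,\dots,J$, where $J=\Theta(\log\log n)$, perform the following steps.
\begin{enumerate}
\item Let the level $\ell(v)$ be the largest $\ell\equiv j\pmod M$ with $v\in V_\ell$. Put $T(v)=2^{\ell(v)}$.
\item Set $p_t(v)=p(v)$ for $t\le0$. For $t=1,\dots,T(v)$, let $p_t(v)$ be the least integer $y\in[p(v),p(v)+T(v)]$ with
\[
\sum_{u\in N(v)}\sigma(q_t(v,u)-y)\le K,\qquad
q_t(v,u)=\begin{cases}p_{t-c(uv)}(u)&\text{if }\ell(u)=\ell(v),\\ p(u)&\text{otherwise.}\end{cases}
\]
If there is no such $y$, take $p(v)+T(v)$. Call $v$ \emph{calm} if $p_{T(v)}(v)-p(v)\le\theta T(v)$.
\item If $v$ is calm and $\ell(v)\le\ell(u)$, let the \emph{share} $s(v,u)$ be the average of $\sigma(q_t(v,u)-p_t(v))$ over $1\le t\le T(v)$. Otherwise let $s(v,u)=0$.
\item If $c(e)>2c_0$ and both shares of $e$ are at least $4K2^{-c(e)/2}$, then \emph{halve} $e$: replace $c(e)$ by $\lceil c(e)/2\rceil$. Increase every other length by one. Replace $p(v)$ by $p_{T(v)}(v)$.
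\end{enumerate}
Finally, average each share over the iterations, and scale the two averages on each edge to have sum $1$. The implementation rounds values of $\sigma$ down to multiples of $n^{-2}$.

\paragraph*{Invariants.}
By induction and monotonicity, $p_t(v)$ is nondecreasing in $t$ and never exceeds $p^*(v)+p^0=O(\log n)$. A calm node satisfies the inequality of Step 2 at all times, so $\sum_u s(v,u)\le K$ for every $v$. The lengths stay between $c_0$ and $2\log n$. Moreover,
\begin{equation}\label{eq:kraft}
\sum_{e\ni v}2^{-c(e)}\le1/2\qquad\text{for every }v.
\end{equation}
Indeed, after Step 4 the halved edges contribute at most $\sum_u s(v,u)/(4K)\le1/4$. The others contribute half of what they did before.

Call an edge \emph{covered} in an iteration if its shares sum to at least $1-4\xi$.

\begin{lemma}\label{lem:cover}
An edge whose ends are calm and have equal levels is covered or halved.
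\end{lemma}

\begin{proof}
Let the edge be $uv$, with length $c$, and let $T=T(u)=T(v)$. Put
\[
g_t=p_t(u)-p_{t-c}(u)+p_t(v)-p_{t-c}(v).
\]
Each unit of price increase is counted at most $c$ times, so $\sum_{t=1}^Tg_t\le2\theta cT$. Hence $g_t\le c/(4c_0)$ for all but a $\xi$-fraction of the times. Call these times steady.

If $c\le2c_0$, the integer $g_t$ is zero at steady times. The two terms averaged in Step 3 then sum to $1$.

Suppose $c>2c_0$. At a steady time with $|p_t(u)-p_t(v)|\ge c/2$, the term of the cheaper end is at least $\sigma(c/4)\ge1-\xi$. At any other steady time, both terms are at least $\sigma(-c)\ge e^{-\xi c}/2$. If the second kind makes up at least a $\xi$-fraction of all times, both shares are at least $8K2^{-c/2}$ before rounding. Otherwise they sum to at least $(1-2\xi)(1-\xi)$ before rounding.

Rounding lowers a share by at most $n^{-2}\le2^{-c/2}$. So in each case the edge is covered or halved.
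\end{proof}

\begin{lemma}\label{lem:most}
Each edge is covered in all but $2\xi J+O(\log\log n)$ iterations.
\end{lemma}

\begin{proof}
We have $T(v)\ge p(v)/(\Lambda2^M)$. A node that is not calm therefore multiplies its price by at least $1+\theta/(\Lambda2^M)$. This happens $O(\log\log n)$ times per node.

Halving lowers $\log c(e)$ by at least $1/2$, and any other iteration raises it by at most $2/c_0$. So an edge is halved at most $\xi J+O(\log\log n)$ times.

By Lemma \ref{lem:cover}, it remains to consider calm ends with $\ell(v)<\ell(u)$. If $p(u)\ge2p(v)$, every term of $s(v,u)$ is at least $\sigma(\Lambda)-n^{-2}$, and the edge is covered. Otherwise
\[
\lfloor\log(\max\{p(u),p(v)\}/\Lambda)\rfloor=\ell(u)\equiv j\pmod M .
\]
The left side is nondecreasing in $j$ and takes $O(\log\log n)$ values. Thus this occurs at most $\xi J+O(\log\log n)$ times.
\end{proof}

\begin{lemma}\label{lem:impl}
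An iteration takes $O(1)$ rounds and $O(n)$ global memory.
\end{lemma}

\begin{proof}
For every $\ell$, each $v\in V_\ell$ maintains its ball of radius $2^\ell$ in $G[V_\ell]$ under the lengths $c$. By \eqref{eq:kraft}, at most $2^{R+1}$ walks of length at most $R$ start at a given node.

\emph{Updating the balls.} For $\ell=0$ they are trivial. A price at most doubles in an iteration, so the new $V_\ell$ lies in the old $V_{\ell-1}$. A path of new length at most $2^\ell$ has old length at most $4\cdot2^{\ell-1}$. Cutting greedily splits it into at most five paths of old length at most $2^{\ell-1}$, joined by single edges.

Node $v$ therefore repeats the following five times, staying inside the old $V_{\ell-1}$. It fetches the old balls of all nodes found so far, and then the incident edges of old length at most $2^{\ell+1}$. This gives a superset of its new ball. It fetches the new prices and the edges of new length at most $2^\ell$ on this set, and extracts the ball.

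This costs $2^{O(2^\ell)}$ words, with an absolute constant in the exponent. Since $\Lambda2^\ell\le p^*(v)+p^0$, a large $\Lambda$ makes the sum over all $\ell$ at most $O(e^{\delta\xi^2p^*(v)})$. By Lemma \ref{lem:ref}, this is $O(n^\delta)$ per node and $O(n)$ in total.

\emph{Step 2.} Each node $u$ counts its neighbors of each price. From these counts it tabulates $\sum_{u'\in N(u)}\sigma(p(u')-y)$ for its $T(u)+1$ values of $y$. Node $v$ fetches the tables, prices and edges of length at most $T(v)$ in its ball of radius $T(v)$. Unrolling Step 2 at $v$ refers to a value $p_t(u)$ with $t>0$ only along a path of length less than $T(v)$ in $G[V_{\ell(v)}]$. All other terms keep their initial values and are accounted for by the tables. So $v$ can compute all its values $p_t(v)$.

\emph{Steps 3 and 4.} An edge $uv$ needs $O(\min\{T(u),T(v)\})$ words. By \eqref{eq:min} and Lemma \ref{lem:ref}, these sum to $O(n)$.
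\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orient}]
Choose $J$ so that the $O(\log\log n)$ term of Lemma \ref{lem:most} is at most $\xi J$. The averaged shares of every edge then sum to at least $(1-3\xi)(1-4\xi)\ge1-7\xi$. The load is at most $K/(1-7\xi)$, which is below $\mu+\zeta$ for large $M$. Lemma \ref{lem:impl} bounds the time and memory.
\end{proof}

\section{Algorithm with a Density Margin}\label{sec:margin}

\begin{theorem}\label{thm:margin}
Fix $d\ge3$ and $\varepsilon\in(0,1]$. Graphs with $\mad(G)\le d-\varepsilon$ can be $d$-list-colored deterministically in $O(\log\log n)$ low-space \mpc rounds with $O(n)$ global memory.
\end{theorem}

\begin{proof}
Combine Sections \ref{sec:mdec} and \ref{sec:mcol}.
\end{proof}

\subsection{Decomposition Stage}\label{sec:mdec}

Compute a fractional orientation of load at most $\lambda=d/2-\varepsilon/4$. Draw an arc $v\to u$ whenever $x(v,u)\ge1/2$. All outdegrees are less than $d$. Let $r_{\max}$ be the largest power of two with $d^{7r_{\max}}\le n^\delta$. Phase $i=0,1,\dots$ has radius $r_i=\min\{2^i,r_{\max}\}$ and acts on the set $W_i$ of remaining nodes.
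\begin{enumerate}
\item Learn the $r_i$-out-balls in $W_i$ from the balls of the previous phase. Crowded nodes do nothing in this phase.
\item Let $N'(v)$ be the set of neighbors of $v$ in $W_i$. Only its size is stored.
\item Repeat $O(r_i)$ times: every uncrowded node with $|N'(v)|<d$ is removed, and its out-neighbors delete it from their sets. The nodes removed in one repetition form a \emph{layer}.
\end{enumerate}
By Remark \ref{rem:oneway}, a phase takes $O(1)$ rounds.

Let $X$ be the remaining set at some moment. If $u\in N'(v)\setminus X$, then there is no arc $u\to v$, so $x(v,u)>1/2$. An edge inside $X$ is counted twice, and its two $x$-values sum to $1$. Hence $\sum_{v\in X}|N'(v)|\le2\lambda|X|$. So at least a fraction $\gamma=1-2\lambda/d$ of $X$ has $|N'(v)|<d$. After $t$ repetitions, at most
\[
\big((1-\gamma)^t+2d^{r_i}/(\gamma n^\delta)\big)|W_i|
\]
nodes remain. A suitable $t=O(r_i)$ gives $|W_{i+1}|\le d^{-4r_i}|W_i|$. Thus there are $O(\log\log n)$ phases, and the balls of all phases together occupy $O(\sum_i d^{r_i}|W_i|)=O(n)$ words.

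\subsection{Coloring Stage}\label{sec:mcol}

Let every node point to its neighbors in the same and later layers. There are fewer than $d$ of them. Properly color all layers in parallel with $O(1)$ temporary colors, by Fact \ref{fact:sub}(a). We simulate the greedy list-coloring that visits the layers from last to first, and visits each layer in order of temporary color.

Each $W_i$ is closed under the pointers. For increasing $i$, the nodes of $W_i$ learn and keep their $r_i$-out-balls under the pointers, at $O(1)$ rounds per value of $i$. Then we treat the phases in decreasing order. Phase $i$ accounts for $O(r_i)$ greedy steps, and one fetch of the current colors in the balls simulates $r_i$ of them. The total cost is $O(\log\log n)$ rounds and $O(n)$ words.

\section{General Algorithm}\label{sec:general}

\begin{theorem}\label{thm:main}
For every integer $d\ge3$ there is $\varepsilon_d>0$ such that $K_{d+1}$-free graphs with $\mad(G)\le d+\varepsilon_d$ can be $d$-list-colored deterministically in the low-space \mpc model
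\begin{enumerate}
\item[(i)] in $O(\log\log n)$ rounds with $O(n^{1+\delta})$ global memory, and
\item[(ii)] in $O(\log^2\log n)$ rounds with $O(n)$ global memory.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Theorems \ref{thm:dec} and \ref{thm:col}.
\end{proof}

Let $\varepsilon\le1/(40d)$ be sufficiently small in terms of $d$, and put $\varepsilon_d=\varepsilon^2$. We first compute a fractional orientation $x$ of load at most $d/2+\varepsilon^2$. The notation $O_d(\cdot)$ hides constants that depend on $d$ only, and in particular not on $\varepsilon$.

\subsection{Decomposition}\label{sec:rules}

Every node is \emph{alive}, \emph{removed} or \emph{frozen}. Initially all are alive, and the other two states are final. A frozen node gets its color immediately. Removed nodes are colored at the end, in reverse order of removal.

Suppose that an alive node $v$ has exactly $d$ unremoved neighbors, among them two nonadjacent alive nodes $a,b$. To \emph{pin} the triple $(v,a,b)$ is to remove its \emph{center} $v$ and to freeze $a$ and $b$ with colors that exclude at most one color of $L(v)$. This is always possible. If $L(a)$ and $L(b)$ intersect, use a common color. Otherwise one of the two lists has a color outside $L(v)$.

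The algorithm runs in phases. Each phase has a radius $r$, a power of two between a constant $r_0$ and $r_{\max}=\Theta(\log n)$. For a constant $k$, we use two schedules.
\begin{enumerate}
\item[(i)] Run $k$ phases of radius $r_{\max}$.
\item[(ii)] Run $k$ phases of each radius $r_0,2r_0,4r_0,\dots,r_{\max}$, in this order.
\end{enumerate}
We fix $k$ and $r_{\max}$ in the proof of Theorem \ref{thm:dec}. The constant $r_0$ is chosen last, and is large compared with all other constants.

\subsection{Decomposition Stage}

Consider a phase of radius $r$ that starts with alive set $W$. It first builds a communication digraph of constant outdegree. It then runs $O(r)$ \emph{generations} of peeling on that digraph.

\paragraph*{Weights.}
For adjacent $v,u\in W$, draw an arc $v\to u$ if $x(v,u)\ge1/4$, or if $v$ has at most $d$ unremoved neighbors at the start of the phase. Every edge of $G[W]$ carries an arc, and outdegrees are at most $2d$.

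Let $n_j(u)$ be the number of directed walks with $j$ arcs that end at $u$. Put
\[
f(u)=\sum_{j=0}^r(4d)^{-j}n_j(u),\qquad h(u)=(4d)^{-r}n_r(u).
\]
Then $\sum_uf(u)\le2|W|$ and $\sum_uh(u)\le2^{-r}|W|$. So the set $Z_0$ of nodes with $f>2^r$ or $h>1$ has size at most $3\cdot2^{-r}|W|$. We have $f(u)=1+\frac1{4d}\sum_{v\to u}(f(v)-h(v))$. Outside $Z_0$ we have $f-h\ge1\ge h$, and thus $f-h\ge f/2$. Hence
\begin{equation}\label{eq:f}
\sum_{v\to u,\ v\notin Z_0}f(v)\le8d\,f(u).
\end{equation}
Fix $\eta\in(0,1/8]$ with $(8d)^\eta\le1+\varepsilon^2$. Define the weight $w(v)=f(v)^{-\eta}\le1$, and let $w(S)=\sum_{v\in S}w(v)$. By \eqref{eq:f},
\begin{equation}\label{eq:lip}
w(u)\le(1+\varepsilon^2)\,w(v)\qquad\text{whenever $v\to u$ and $v\notin Z_0$.}
\end{equation}

\paragraph*{Communication.}
An edge inside $W\setminus Z_0$ is \emph{flat} if the weights of its ends are within a factor $1+\varepsilon$. By \eqref{eq:f}, a node has at most $2d+8d(1+\varepsilon)^{1/\eta}$ flat edges. Messages travel along the arcs, and in both directions along flat edges. The resulting digraph $\Gamma$ has constant outdegree.

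Let $Z$ consist of $Z_0$ and the nodes that are crowded in $\Gamma$ at radius $r$. Our choice of $r_{\max}$ will ensure $|Z|\le4\cdot2^{-r}|W|$. The nodes of $Z$ stay alive and do nothing in this phase, and their edges no longer count as flat. Let $X$ denote the current set of alive nodes outside $Z$.

For $v\in X$, let $N'(v)$ initially contain all unremoved neighbors of $v$, including the frozen ones. A node that changes its state informs its out-neighbors in $\Gamma$. If it was removed, they delete it from their sets. Thus $N'(v)$ always contains all unremoved neighbors. A node stores only $|N'(v)|$, its outgoing arcs and the states of its flat neighbors.

\paragraph*{Generations.}
Put $\rho_1=80d$. Let $\rho_2\ge\rho_1$ and $\rho_3\ge\rho_2+3$ be the least integers with
\begin{equation}\label{eq:radii}
\Big(1+\frac1{18d}\Big)^{\rho_2-36d}\ge r^2(1+\varepsilon)^{\rho_2},\qquad
\Big(1+\frac1{9d}\Big)^{\rho_3}\ge\frac d\pi,\quad\text{where }\pi=2^{-\lceil3\rho_2\log d\rceil}.
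\end{equation}
Both $\rho_2$ and $\rho_3$ are $\Theta(\log r)$ and nondecreasing in $r$.

\begin{definition}
A node $v\in X$ is \emph{deficient} if $|N'(v)|<d$. It is \emph{regular} if $N'(v)$ consists of exactly $d$ alive nodes, all joined to $v$ by flat edges. Let $H$ be the graph induced by the regular nodes, and let $B(v,j)$ be the ball of radius $j$ around $v$ in $H$.

A set $P\subseteq X$ is a \emph{pocket} if
\begin{itemize}
\item all its nodes have $|N'(v)|\le d$,
\item the flat edges inside $P$ connect it with diameter at most $2\rho_3$, and
\item it contains a deficient node, or $G[P]$ is not a Gallai tree.
\end{itemize}
\end{definition}

\begin{definition}
A regular node $v$ is \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] All nodes within distance $\rho_1$ of $v$ in the alive graph are regular, and they induce a Gallai tree.
\item[(G2)] There is a \emph{region} $Q$ with $B(v,\rho_1)\subseteq Q\subseteq B(v,\rho_2+3)$ such that every $A\subseteq Q\cap B(v,\rho_2+2)$ has at least $|A|/9$ edges to $Q\setminus A$.
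\end{enumerate}
A \emph{candidate} is a triple $(v,a,b)$ in which $v$ is good and $a,b\in N'(v)$ are distinct and nonadjacent.
\end{definition}

At the start of the phase, we give distinct colors to nodes that are at most $3\rho_3$ flat edges apart. Fact \ref{fact:sub}(a) does this with $2^{O(\rho_3)}$ colors. Label a triple by the colors of its nodes. With a standard hash family, a seed of $O(\rho_3)$ bits samples each label with probability $\pi$, pairwise independently. We add one \emph{empty seed}, which samples nothing.

Given a seed, a generation has two steps.
\begin{enumerate}
\item Pin every sampled candidate $(v,a,b)$ such that no other sampled candidate has its center in $B(v,2\rho_2+6)$.
\item In the resulting state, remove all nodes that belong to a pocket.
\end{enumerate}
A generation takes $O(\rho_3)$ steps of communication in $\Gamma$. For the analysis, fix a region for each pinned triple. The regions of triples pinned in the same generation are disjoint.

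The frozen nodes form an independent set. Indeed, regular nodes have no frozen neighbors, the two frozen nodes of a triple are nonadjacent, and triples of one generation are far apart.

\paragraph*{The frozen nodes stay sparse.}
We first record two local properties of pinned triples.

\begin{claim}\label{cl:sep}
If alive nodes $z,z'$ are adjacent to frozen nodes of two different triples, then their distance in the alive graph exceeds $\rho_1-2$.
\end{claim}

\begin{proof}
Suppose not, and assume that the triple of $z'$ was pinned no earlier than that of $z$. Just before it was pinned, the path between $z'$ and $z$ was within distance $\rho_1$ of its center. By (G1), the nodes of the path were regular, so $z$ had no frozen neighbor then. Hence both triples belong to the same generation. Their centers were within distance $\rho_1+2$ in $H$, which Step 1 forbids.
\end{proof}

\begin{claim}\label{cl:start}
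Let $(v,a,b)$ be a candidate. Every component of $H-\{v,a,b\}$ that is adjacent to $a$ or $b$ has at least $36d$ nodes.
\end{claim}

\begin{proof}
Let $A$ be a smaller component. By (G1), $A\cup\{v,a,b\}$ induces a Gallai tree in which all nodes of $A$ have degree $d$. Extend the path $avb$ to a spanning tree of this graph. The spanning tree has a leaf in $A$. That leaf is not a cut node, so it lies in a single block. Since $d\ge3$, the block is $K_{d+1}$, a contradiction.
\end{proof}

Fix the start of a generation. Let $U$ be the union of all pockets at that moment. It contains all deficient nodes. Up to and including Lemma \ref{lem:sample}, we assume that
\begin{equation}\label{eq:stuck}
w(X)\ge2^{-3r/4}|W|\qquad\text{and}\qquad w(U)\le\varepsilon^2w(X).
\end{equation}
Since $r\ge r_0$, the first condition implies
\begin{equation}\label{eq:Z}
d^{\rho_2+2}|Z|\le\varepsilon^2w(X).
\end{equation}

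\begin{lemma}\label{lem:frozen}
Let $F$ be the sum of $w(z)$ over all edges that join a node $z\in X$ to a frozen node. Then $F=O_d(\varepsilon^2)\,w(X)$.
\end{lemma}

\begin{proof}
Consider such an edge. Its frozen end belongs to a triple with region $Q$, pinned in a phase of radius $r'\le r$ with parameter $\rho_2'\le\rho_2$. We have $z\in Q$.

When the triple was pinned, each node of $Q$ had exactly $d$ unremoved neighbors. So the following hold now.
\begin{itemize}
\item Every $y\in Q\cap X$ has $|N'(y)|\le d$.
\item All edges inside $Q\cap X$ are flat.
\item A node of $Q\cap X$ with a removed neighbor in $Q$ is deficient.
\end{itemize}
If the triple belongs to the current phase, these follow from regularity. Otherwise, every edge inside $Q\cap W$ carries arcs in both directions. Removals are then reported across it, and \eqref{eq:lip} gives flatness.

Let $A_j$ be the ball of radius $j$ around $z$ in the graph induced by the alive nodes of $Q$. Put $A=A_{\rho_2'}$.

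\emph{Case 1: $A$ meets $Z$.} Then $z$ is joined to $Z$ by a path of length at most $\rho_2$ whose nodes have at most $d$ alive neighbors each. There are at most $d^{\rho_2+2}|Z|$ edges of this kind. By \eqref{eq:Z}, they contribute at most $\varepsilon^2w(X)$.

\emph{Case 2: $A\subseteq X$ contains a deficient node.} Then $A$ is a pocket, so $z\in U$. These edges contribute at most $d\,w(U)$.

\emph{Case 3: neither holds.} Then no node of $A$ has a removed neighbor in $Q$. By Claim \ref{cl:start}, $z$ lies in a connected set of $36d$ nodes of $Q$ that avoids the triple. All of these nodes are still alive. Otherwise, take the first node that is not alive on a path from $z$ within this set. It cannot be removed, and by Claim \ref{cl:sep} it cannot be frozen. Thus $|A_{36d}|\ge36d$.

Let $36d\le j<\rho_2'$, and suppose that $A_j$ is adjacent to frozen nodes of exactly $t$ triples. We claim that $|A_j|\ge36dt$. For $t=1$ this was just shown. For $t\ge2$, choose for each triple a node of $A_j$ adjacent to it. By Claim \ref{cl:sep}, the balls of radius $36d$ around these nodes in $G[A_j]$ are disjoint. Each has at least $36d$ nodes, since $A_j$ is connected.

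So at most $2dt\le|A_j|/18$ edges join $A_j$ to frozen nodes. By (G2), at least $|A_j|/18$ edges join $A_j$ to $A_{j+1}\setminus A_j$. Hence $|A_{j+1}|\ge(1+\frac1{18d})|A_j|$. Each node of $A$ weighs at least $(1+\varepsilon)^{-\rho_2'}w(z)$, so \eqref{eq:radii} gives
\[
w(Q\cap X)\ge w(A)\ge r'^2\,w(z).
\]
A triple is responsible for at most $2d$ edges, and the regions of one generation are disjoint. A generation of radius $r'$ therefore contributes at most $2d\,w(X)/r'^2$ to this case. There are $O(kr')$ generations of each radius $r'$. Summing over the powers of two $r'\ge r_0$ gives $O(k/r_0)\,w(X)\le\varepsilon^2w(X)$.
\end{proof}

\paragraph*{Most nodes are regular.}
Let $Y_0$ be the set of regular nodes outside $U$. For $S\subseteq X$, put $\vol(S)=\sum_{v\in S}w(v)\max\{d,|N'(v)|\}$.

\begin{lemma}\label{lem:regular}
$\vol(X\setminus Y_0)=O_d(\varepsilon)\,w(X)$.
\end{lemma}

\begin{proof}
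Let $E^+=\sum_{v\in X}w(v)\max\{0,|N'(v)|-d\}$. The bound on the load gives
\begin{equation}\label{eq:count}
\sum_{v\in X}\sum_{u\in N'(v)}w(v)\,(2x(v,u)-1)\le2\varepsilon^2w(X)+d\,w(U)-E^+ .
\end{equation}
We bound the left side from below, edge by edge. An edge $uv$ inside $X$ contributes $(2x(v,u)-1)(w(v)-w(u))$ in total.
\begin{enumerate}
\item[(a)] For a flat edge inside $X$, name the ends so that $x(v,u)\ge1/2$. By \eqref{eq:lip}, it contributes at least $-\varepsilon^2w(v)$. Together these edges contribute at least $-2d\varepsilon^2w(X)$.
\item[(b)] For any other edge inside $X$, let $v$ be the heavier end. By \eqref{eq:lip} there is no arc $u\to v$, so $x(v,u)>3/4$. The edge contributes at least $\varepsilon w(v)/4\ge\varepsilon(w(u)+w(v))/8$.
\item[(c)] Edges to frozen nodes contribute at least $-F$ in total.
\item[(d)] If $u\in N'(v)$ is removed or lies in $Z$, and there is no arc $u\to v$, the edge contributes at least $w(v)/2$.
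\item[(e)] The remaining edges have $u\in Z$ and $u\to v$. There are at most $2d|Z|$ of them, and each contributes at least $-1$.
\end{enumerate}
Let $S$ be the set of nodes of $X$ incident to an edge of type (b) or (d). Combining \eqref{eq:stuck}, \eqref{eq:Z}, \eqref{eq:count} and Lemma \ref{lem:frozen} gives
\[
E^++\tfrac\varepsilon8\,w(S)=O_d(\varepsilon^2)\,w(X).
\]
The nodes with $|N'(v)|>d$ have volume at most $(d+1)E^+$. Every other node of $X\setminus Y_0$ lies in $U\cup S$ or has an edge of type (c) or (e). These nodes have volume at most $d\,(w(U)+w(S)+F+2d|Z|)$.
\end{proof}

\paragraph*{Most regular nodes expand.}
For $u\in Y_0$, the ball $B(u,\rho_3)$ induces a Gallai tree, since otherwise it would be a pocket. Call a set \emph{local} if it lies in such a ball. By Fact \ref{fact:gallai}, a local set $A$ has at least $|A|/3$ edges to alive nodes outside $A$.

Call $Y'\subseteq Y_0$ \emph{expanding} if every local $A\subseteq Y'$ has at least $|A|/9$ edges to $Y'\setminus A$. A node is \emph{deep in $Y$} if some expanding subset of $Y$ contains its entire ball of radius $\rho_1+1$ in the alive graph.

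\begin{lemma}\label{lem:deep}
For every $Y\subseteq Y_0$, the nodes of $Y$ that are not deep in $Y$ have total weight $O_d(\varepsilon\,w(X)+\vol(X\setminus Y))$.
\end{lemma}

\begin{proof}
For $S\subseteq Y$, let $\partial S$ be the number of edges from $S$ to alive nodes outside $S$. Start from $S$, and repeatedly delete a local subset $A$ that has fewer than $|A|/9$ edges to the rest of the current set. Such a set has more than $2|A|/9$ edges to alive nodes outside the current set. So its deletion lowers $\partial$ by at least $|A|/9$.

We end with an expanding set $S'$ that satisfies $|S\setminus S'|\le9\,\partial S$ and $\partial S'\le\partial S$. A node of $S'$ that is not deep is within distance $\rho_1$, inside $S'$, of an edge counted by $\partial S'$. Hence $S$ contains $O_d(\partial S)$ nodes that are not deep in $Y$.

Apply this to $S_y=\{v\in Y:w(v)\ge y\}$ and integrate over $y>0$. The weight to be bounded is $O_d(\int\partial S_y\,dy)$. Every edge from $Y$ to an alive node is flat. So an edge $uv$ inside $Y$ contributes at most $\varepsilon w(v)$ to the integral. An edge from $v\in Y$ to $u\notin Y$ has $u\in X$ and contributes $w(v)\le2w(u)$. The integral is therefore at most $d\varepsilon\,w(X)+2\vol(X\setminus Y)$.
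\end{proof}

Let $Y_1$ be the set of nodes deep in $Y_0$, and let $Y_2$ be the set of nodes deep in $Y_1$. Lemma \ref{lem:regular} and two applications of Lemma \ref{lem:deep} give $\vol(X\setminus Y_2)=O_d(\varepsilon)\,w(X)$. We choose $\varepsilon$ so that
\begin{equation}\label{eq:half}
w(Y_2)\ge w(X)/2 .
\end{equation}
Every node of $Y_1$ is good, and so is each of its alive neighbors. Condition (G1) follows from depth in $Y_0$. For (G2), intersect the expanding set with the ball of radius $\rho_2+3$.

\begin{lemma}\label{lem:sample}
With a uniformly random hash seed, each $u\in Y_2$ is removed in the generation with probability at least $1/8$.
\end{lemma}

\begin{proof}
Node $u$ lies in an expanding subset of $Y_1$. Up to radius $\rho_3$, its balls in that subset grow by a factor of at least $1+1/(9d)$ per step. By \eqref{eq:radii}, $B(u,\rho_3)$ contains at least $d/\pi$ nodes of $Y_1$.

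Take such a node $v\ne u$ and a shortest $u$--$v$ path in $H$. Let $y$ be the predecessor of $v$. No other neighbor of $v$ lies on the path. We find a candidate together with a path from $u$ to its center that avoids its other two nodes.

If $N'(v)\setminus\{y\}$ contains nonadjacent nodes $a,b$, take $(v,a,b)$. Otherwise $C=\{v\}\cup(N'(v)\setminus\{y\})$ is a clique of size $d$. Choose distinct $v',b\in C\setminus\{v\}$, and let $a$ be the alive neighbor of $v'$ outside $C$. By (G1), a second neighbor of $a$ in $C$ would force a $K_{d+1}$. So $a$ is adjacent to neither $b$ nor $v$. If $a$ were on the path, it would be the predecessor of $y$. The 4-cycle $ayvv'$ would then make $a$ adjacent to $v$. So we can take $(v',a,b)$ and extend the path to $v'$.

A candidate arises from at most $d+1$ nodes $v$. We can therefore fix a set $\mathcal C$ of exactly $1/(4\pi)$ candidates, each with its path. For $\tau\in\mathcal C$, consider the event that $\tau$ is sampled and that no other candidate of the following kinds is sampled:
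\begin{itemize}
\item a member of $\mathcal C$;
\item one whose center is within distance $2\rho_2+6$ of the center of $\tau$ in $H$;
\item one whose center is on or adjacent to the path of $\tau$.
\end{itemize}
The last two kinds number at most $d^{2\rho_2+9}+O_d(\rho_3)\le1/(4\pi)$. All these candidates have labels different from that of $\tau$. By pairwise independence, the event has probability at least $\pi/2$. The events for different $\tau$ are disjoint, so one of them occurs with probability at least $1/8$.

In that case $\tau$ is pinned, and all nodes of its path except the center are still alive after Step 1. The last of them has become deficient. They form a pocket, so $u$ is removed in Step 2.
\end{proof}

\paragraph*{Runtime analysis.}
We now drop assumption \eqref{eq:stuck}.

\begin{lemma}\label{lem:progress}
If $w(X)\ge2^{-3r/4}|W|$ at the start of a generation, then some seed reduces $w(X)$ to at most $(1-\varepsilon^2)\,w(X)$.
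\end{lemma}

\begin{proof}
If $w(U)>\varepsilon^2w(X)$, use the empty seed. Otherwise \eqref{eq:stuck} holds. By \eqref{eq:half} and Lemma \ref{lem:sample}, a random seed then removes weight at least $w(X)/16$ in expectation.
\end{proof}

\begin{theorem}\label{thm:dec}
Under either schedule, the decomposition stage leaves no node alive. It meets the corresponding time and memory bounds of Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Consider a phase of radius $r$. By Lemma \ref{lem:exp}, the $r$-out-balls under the arcs are collected in $O(\log r)$ rounds. Each node counts the walks that start at it, and aggregation gives $f$ and $h$. The balls of $\Gamma$ and the colors used for labels take another $O(\log r+\log^*n)$ rounds.

Group the generations into batches of $g=\Theta(r/\rho_3)$, so that a batch fits in $r$ communication steps. A batch has $2^{O(r)}$ possible sequences of seeds. Using Remark \ref{rem:oneway}, every node of $X$ determines for each sequence whether it stays alive. We sum the surviving weights, rounded up to powers of two, and execute a sequence with the smallest sum. Its true surviving weight is within a factor $2$ of the minimum.

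By Lemma \ref{lem:progress}, a batch either leaves $w(X)\le2\cdot2^{-3r/4}|W|$ or multiplies $w(X)$ by at most
\[
2(1-\varepsilon^2)^g\le(1-\varepsilon^2)^{g/2}.
\]
Initially $w(X)\le|W|$. So $O(r)$ generations, that is, $O(\log r)$ batches, give $w(X)\le2\cdot2^{-3r/4}|W|$. Nodes outside $Z$ weigh at least $2^{-r/8}$. The number of nodes left alive is thus at most
\[
(2\cdot2^{-5r/8}+4\cdot2^{-r})\,|W|\le2^{-r/2}|W| .
\]

The phase takes $O(\log\log n)$ rounds and $O(n+2^{\beta r}|W|)$ words, for a constant $\beta\ge1$ independent of $k$ and $r_0$. We may assume that $2^{\beta r}$ also bounds the number of seed sequences and the quantity $2\kappa^r$ of Lemma \ref{lem:exp} for $\Gamma$. Let $r_{\max}$ be the largest power of two with $2^{2\beta r_{\max}}\le n^\delta$. Then local memory is respected, and at most $2^{-r}|W|$ nodes are crowded, as promised.

Choose a constant $k\ge8\beta$ with $kr_{\max}/2>\log n$. After $k$ phases of radius $r_{\max}$, no node is alive. Schedule (i) has $O(1)$ phases and uses $O(n^{1+\delta})$ words. Schedule (ii) has $O(\log\log n)$ phases. There, a phase of radius $r>r_0$ starts with $|W|\le2^{-kr/4}n\le2^{-2\beta r}n$. So $2^{\beta r}|W|$ sums to $O(n)$ over all its phases.
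\end{proof}

\subsection{Coloring Stage}

\begin{theorem}\label{thm:col}
The colors of the frozen nodes can be extended to a list-coloring of $G$ within the bounds of Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
The frozen nodes are independent, so their coloring is proper. Each step of each generation defines a layer of removed nodes. Let a removed node point to the neighbors that were unremoved just before its step. There are at most $d$ of them. We color the layers from last to first.

A layer from Step 1 is an independent set of centers. Each center points to $d$ nodes, two of which exclude at most one of its colors. So it has a free color.

Consider a layer from Step 2. It induces a graph of maximum degree at most $d$. Each of its nodes records one pocket that contains it, and this pocket lies in the layer. Among the recorded pockets, select a maximal family of pairwise disjoint and nonadjacent ones. Every node of the layer is then within distance $2\rho_3+1$, inside the layer, of a selected pocket.

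Color the nodes outside the selected pockets greedily, in order of decreasing distance. Break ties by a proper $O(1)$-coloring of the layer. Each such node has an uncolored neighbor at smaller distance when its turn comes, so a color is free. Then color the selected pockets. A node of a pocket retains at least as many colors as it has neighbors in the pocket, and strictly more if it was deficient. So Fact \ref{fact:ert} applies.

It remains to bound the cost. The selection is one MIS computation, on the disjoint union of the conflict graphs of all layers. A phase of radius $r$ contributes at most $|W|$ nodes to this graph, of degree $d^{O(\rho_3)}=r^{O(1)}$. So the graph has polylogarithmic maximum degree, and under schedule (ii) it has size $O(n)$. It is built in $O(\log\log n)$ rounds, and Fact \ref{fact:sub}(b) gives the required bounds. The distances and the tie-breaking colors take $O(\log\log n)$ rounds, for all layers in parallel.

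Given these data and the colors of later layers, the color of a node is determined by its $O(\rho_3)$-out-ball under the pointers. We treat the phases in reverse order. For a phase of radius $r$, its removed nodes collect their $r$-out-balls in $O(\log r)$ rounds. Each fetch of the current colors then settles $\Omega(r/\rho_3)$ of its $O(r)$ layers. The phase thus costs $O(\log r)$ rounds and $O(n+2^{\beta r}|W|)$ words, as in the decomposition stage.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABBE} P.~Aboulker, M.~Bonamy, N.~Bousquet and L.~Esperet. Distributed coloring in sparse graphs with fewer colors. PODC 2018. arXiv:1802.05582.

\bibitem{AZM} S.~Agrawal, M.~Zadimoghaddam and V.~Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. ICML 2018.

\bibitem{BE} L.~Barenboim and M.~Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing} 22, 2010.

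\bibitem{Bor} O.~V. Borodin. Criterion of chromaticity of a degree prescription. IV All-Union Conference on Theoretical Cybernetics, 1977.

\bibitem{CDP} A.~Czumaj, P.~Davies and M.~Parter. Graph sparsification for derandomizing massively parallel computation with low space. SPAA 2020. arXiv:1912.05390.

\bibitem{ERT} P.~Erd\H{o}s, A.~L. Rubin and H.~Taylor. Choosability in graphs. \emph{Congressus Numerantium} 26, 1979.

\bibitem{FGG} M.~Fischer, J.~Giliberti and C.~Grunau. Deterministic massively parallel symmetry breaking for sparse graphs. SPAA 2023. arXiv:2301.11205.

\bibitem{Gal} T.~Gallai. Kritische Graphen I. \emph{Publ.\ Math.\ Inst.\ Hungar.\ Acad.\ Sci.} 8, 1963.

\bibitem{GG} M.~Ghaffari and C.~Grunau. Density-dependent graph orientation and coloring in scalable MPC. PODC 2025. arXiv:2603.10639.

\bibitem{GGJ} M.~Ghaffari, C.~Grunau and C.~Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. DISC 2020. arXiv:2002.09610.

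\bibitem{GHKM} M.~Ghaffari, J.~Hirvonen, F.~Kuhn and Y.~Maus. Improved distributed $\Delta$-coloring. PODC 2018.

\bibitem{Goo} M.~T. Goodrich. Communication-efficient parallel sorting. \emph{SIAM J.\ Comput.} 29, 1999.

\bibitem{GSZ} M.~T. Goodrich, N.~Sitchinava and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.

\bibitem{GLMPU} C.~Grunau, R.~Latypov, Y.~Maus, S.~Pai and J.~Uitto. Conditionally optimal parallel coloring of forests. DISC 2023. arXiv:2308.00355.

\bibitem{KSV} H.~Karloff, S.~Suri and S.~Vassilvitskii. A model of computation for MapReduce. SODA 2010.

\bibitem{LU} R.~Latypov and J.~Uitto. Coloring trees in massively parallel computation. arXiv:2105.13980, 2021.

\bibitem{LW} C.~Lenzen and R.~Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. PODC 2010.

\bibitem{Lin} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J.\ Comput.} 21, 1992.

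\bibitem{Lov} L.~Lov\'asz. Three short proofs in graph theory. \emph{J.\ Combin.\ Theory Ser.\ B} 19, 1975.

\bibitem{MPS} S.~Mitrovi\'c, T.~Pan and W.-H. Sheu. Fixed-threshold peeling in sublinear MPC: Round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.

\bibitem{Pos} L.~Postle. Linear-time and efficient distributed algorithms for list coloring graphs on surfaces. FOCS 2019. arXiv:1904.03723.

\end{thebibliography}

\end{document}
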